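# A Short Proof of the Multiplier Theorem for Projected Split Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bodur, Dash, Günlük and Luedtke gave a linear system describing the inequalities obtained by applying finitely many split disjunctions to an extended formulation and then projecting. We prove their theorem from one application of Farkas' lemma and the fact that a ray starting outside a split set also ends outside it. The proof uses neither the polyhedrality of split hulls nor any theorem of disjunctive programming, and it does not distinguish between empty and nonempty sides of a disjunction. It gives the original statement whenever the projected set is nonempty. When that set is empty, the original statement can fail, and the same proof gives the exact correction.

**Keywords.** Split cuts, Extended formulations, Benders decomposition, Farkas' lemma

## 1 Introduction

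We consider sets of the form

$$
\hat P=\operatorname{Proj}_{(x,z)}\Big(\bigcap_{i\in I}\operatorname{conv}(Q\setminus S_i)\Big),\tag{1}
$$

where $Q$ is a polyhedron in nonnegative variables $(x,z,y)$ and the $S_i$ are finitely many split sets defined by the integer variables $x$. In a two-stage stochastic integer program, $x$ is the first-stage decision, $y$ is the recourse, and $z$ records the recourse cost. The valid inequalities for $\hat P$ are then the Benders cuts available after split cuts have been added in the extended space. Bodur, Dash, Günlük and Luedtke [6] call this approach *cut-and-project*. Their Theorem 1 states that an inequality is valid for $\hat P$ if and only if a certain linear system of multipliers has a solution.

The proof in [6] works from the outside in. It first writes the inequality as a sum of inequalities valid for the individual hulls $\operatorname{conv}(Q\setminus S_i)$, and then finds multipliers for each summand. Both steps are taken as known there. The first needs the hulls to be polyhedra, and then Farkas' lemma. The second needs Farkas' lemma on each of the $2|I|$ sides, with a further argument when a side is empty.

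We instead apply Farkas' lemma once, to the whole multiplier system. A certificate of infeasibility is then a point or a direction that violates the inequality. The only geometric input is Lemma 1, whose proof takes a few lines.

This argument gives the statement of [6] for every nonempty $\hat P$, with no assumption of boundedness or rationality on $Q$. The statement in [6] does not exclude $\hat P=\emptyset$, but it can be false in that case. Our Theorem 1 therefore also determines exactly when the system is solvable for empty $\hat P$.

Section 2 contains the proof. Section 3 gives the counterexample for empty $\hat P$ and discusses the origins of the ideas we use.

## 2 Cut-and-project for Split Cuts

After fixing notation and proving the lemma on rays, we recall why the set (1) is of interest. We then characterize its valid inequalities.

### 2.1 Split sets

Write $w=(x,z,y)\in\mathbb R^n\times\mathbb R^q\times\mathbb R^t$. For a real matrix $M=[H\ K\ L]$ and a real vector $g$, let

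$$
Q=\{w\ge0: Mw\ge g\},\qquad R=\{r\ge 0: Mr\ge0\}.
$$

Thus $R$ is a convex cone and $Q+R\subseteq Q$. Let $I$ be finite and nonempty. For $i\in I$, let

$$
S_i=\{w:\gamma^i<\pi^iw<\gamma^i+1\},
$$

where $\gamma^i\in\mathbb Z$ and $\pi^i$ is an integral row vector whose $z$ and $y$ entries are zero. We put $\hat Q=\bigcap_{i\in I}\operatorname{conv}(Q\setminus S_i)$, so that $\hat P=\operatorname{Proj}_{(x,z)}(\hat Q)$.

**Lemma 1.** *For each $i\in I$, we have $\operatorname{conv}(Q\setminus S_i)+R\subseteq\operatorname{conv}(Q\setminus S_i)$.*

*Proof.* Translation commutes with taking convex hulls, so it suffices to consider $v+r$ with $v\in Q\setminus S_i$ and $r\in R$. As $s\to\infty$, the value $\pi^i(v+sr)$ is constant or tends to $\pm\infty$. Hence $v+sr\in Q\setminus S_i$ for some $s\ge1$, and $v+r$ lies on the segment from $v$ to $v+sr$. □

### 2.2 Cutting before and after projection

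For completeness we recall the comparison in [6, Lemmas 1 and 2]. It is not used in the proof of Theorem 1. Let $P$ and $\bar S_i$ be the projections of $Q$ and $S_i$ to the $(x,z)$ space.

**Lemma 2** ([6])**.** *We have $\hat P\subseteq\bigcap_{i\in I}\operatorname{conv}(P\setminus\bar S_i)$. Equality holds if $|I|=1$, and can fail if $|I|=2$.*

*Proof.* Membership in $S_i$ depends only on $x$, so $Q\setminus S_i$ projects onto $P\setminus\bar S_i$. As projection commutes with taking convex hulls, the inclusion follows, with equality for one split.

For two splits, take the tetrahedron of [6], written as

$$
Q=\{(x_1,x_2,y): |2x_1-1|\le y,\ |2x_2-1|\le 1-y\}.
$$

Removing $0<x_1<1$ forces $y\ge1$, and removing $0<x_2<1$ forces $y\le0$. Thus $\hat P=\emptyset$. But $(\frac12,\frac12)$ is the midpoint of $(0,\frac12),(1,\frac12)\in P\setminus\bar S_1$, and also of $(\frac12,0),(\frac12,1)\in P\setminus\bar S_2$. □

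### 2.3 Valid inequalities in the projected space

The set $Q\setminus S_i$ is the union of the two *sides* $\{w\ge0:A^i_jw\ge b^i_j\}$, $j=1,2$, where

$$
A^i_1=\begin{pmatrix}M\\-\pi^i\end{pmatrix},\quad
b^i_1=\begin{pmatrix}g\\-\gamma^i\end{pmatrix},\qquad
A^i_2=\begin{pmatrix}M\\ \pi^i\end{pmatrix},\quad
b^i_2=\begin{pmatrix}g\\ \gamma^i+1\end{pmatrix}.
$$

Given an inequality $cx+dz\ge f$, put $a=(c,d,0)$. Consider the following system in row vectors $a^i,u^i_j$ and scalars $f^i$:

$$
\sum_{i\in I}a^i=a,\qquad \sum_{i\in I}f^i=f,\tag{2}
$$

$$
a^i\ge u^i_jA^i_j,\qquad u^i_jb^i_j\ge f^i,\qquad u^i_j\ge0\qquad(i\in I,\ j=1,2).\tag{3}
$$

With $a^i=(c^i,d^i,h^i)$ and $u^i_j=(\lambda^i_j,\mu^i_j)$, this is exactly the system (5)–(6) of [6].

The only result we quote is Farkas' lemma [11, Section 7.3], in the following form. *If a finite system of linear equations and $\ge$-inequalities in free and nonnegative variables has no solution, then some linear combination of its constraints, with nonnegative weights on the inequalities, has a positive right-hand side, a zero coefficient on each free variable, and a nonpositive coefficient on each nonnegative variable.*

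**Theorem 1.** *If $\hat P\neq\emptyset$, then $cx+dz\ge f$ is valid for $\hat P$ if and only if (2)–(3) has a solution. More generally, whether or not $\hat P$ is empty, (2)–(3) has a solution if and only if*

*(a) $cx+dz\ge f$ is valid for $\hat P$, and*

*(b) $ar\ge0$ for all $r\in R$.*

*Proof.* Condition (a) says that $aw\ge f$ on $\hat Q$. If (a) holds, $v\in\hat Q$ and $r\in R$, then Lemma 1 gives $a(v+sr)\ge f$ for all $s\ge0$, and so $ar\ge0$. Thus (a) implies (b) when $\hat P\ne\emptyset$, and it suffices to prove the second assertion.

Suppose that (2)–(3) has a solution. On side $j$ of $S_i$ we have $a^iw\ge u^i_jA^i_jw\ge u^i_jb^i_j\ge f^i$. Hence $a^iw\ge f^i$ on $\operatorname{conv}(Q\setminus S_i)$. Likewise, each $r\in R$ satisfies $A^i_jr\ge0$ for one of $j=1,2$, according to the sign of $\pi^ir$. Hence $a^ir\ge0$. Summing over $i$ gives (a) and (b).

Now suppose that (2)–(3) has no solution. Apply Farkas' lemma, calling the weights $-w$ and $\tau$ on the two equations of (2), and $w^i_j\ge0$ and $\tau^i_j\ge0$ on the first two inequalities of (3). The combined inequality is

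$$
\sum_i a^i(w^i_1+w^i_2-w)+\sum_i f^i(\tau-\tau^i_1-\tau^i_2)-\sum_{i,j}u^i_j(A^i_jw^i_j-\tau^i_jb^i_j)\ \ge\ \tau f-aw .
$$

Therefore $aw<\tau f$ and, for all $i$ and $j$,

$$
w=w^i_1+w^i_2,\qquad \tau=\tau^i_1+\tau^i_2,\qquad A^i_jw^i_j\ge\tau^i_jb^i_j.\tag{4}
$$

By (4), each $w^i_j$ is $\tau^i_j$ times a point of $Q\setminus S_i$ if $\tau^i_j>0$, and lies in $R$ if $\tau^i_j=0$. If $\tau=0$, then $w\in R$ and $aw<0$, so (b) fails. Otherwise, scale the weights so that $\tau=1$. Then $w\in\operatorname{conv}(Q\setminus S_i)+R$ for every $i$, and Lemma 1 gives $w\in\hat Q$. Since $aw<f$, (a) fails. □

## 3 The Empty Case and Earlier Work

### 3.1 Limitations of the original statement

Condition (b) cannot be dropped when $\hat P=\emptyset$. Take

$$
Q=\{(x,z,y)\in\mathbb R^3_+: 2x\ge1,\ -2x\ge-1\}
$$

and the single split set $0<x<1$. Then $\hat P=\emptyset$, so $-z\ge0$ is valid for $\hat P$. However, the $z$ columns of $A^1_1$ and $A^1_2$ are zero, so (2)–(3) forces $d\ge0$. The system therefore has no solution for this inequality.

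Theorem 1 identifies all such exceptions. The equivalence stated in [6] holds for every $(c,d,f)$ if and only if $\hat P\ne\emptyset$ or $\operatorname{Proj}_{(x,z)}(R)=\{0\}$. Indeed, in either case (a) implies (b). In the remaining case (a) always holds, while (b) fails when all entries of $(c,d)$ equal $-1$. In particular, the original statement is correct whenever $Q$ is a nonempty polytope.

The exceptions do not affect the use of the system for separation in [6]. If $\hat P=\emptyset$, then the inequality $0\ge1$ satisfies (a) and (b). It therefore has multipliers, and it cuts off every point.

### 3.2 Related literature

The system (2)–(3) and the characterization of valid inequalities by it are due to Bodur et al. [6]. Our proof that a solution of the system yields a valid inequality is the same as theirs. Bodur, Dash and Günlük [5] study further the strength of cuts from extended formulations.

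For a single disjunction, multiplier descriptions go back to Balas [3]. They are often stated for nonempty sides, as in the recent application to Benders decomposition by Fang, Sin and Byeon [10]. Recession-cone conditions under which multipliers give all valid inequalities go back to Blair and Jeroslow [4], and (b) is a condition of this kind.

The closest antecedent of our argument is the duality between multiplier systems and Balas' extended formulation of a union of polyhedra [3], which Bonami [7] also exploits for split cuts. For fixed $i$ and $\tau=1$, system (4) is that formulation. The usual route identifies its projection with the closed convex hull of the union, which requires attention to empty sides. One must then still prove that the split hull is closed. Here only one inclusion is needed, and Lemma 1 supplies it directly.

The fact in Lemma 1 is also known. It follows from more general results of Andersen, Louveaux and Weismantel [1] and Averkov [2, Theorem 3.1] on the recession cones of such hulls. Polyhedrality results for split hulls and closures go back to Cook, Kannan and Schrijver [8]; see [9] for a textbook treatment. None of these results is used above. Our contribution is the reduction of the whole theorem to Lemma 1 and one Farkas alternative, together with the exact statement for empty $\hat P$.

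## 4 Concluding Remarks

Some form of linear programming duality is unavoidable in a proof of Theorem 1. With no $y$ variables and the single trivial split $\pi=0$, $\gamma=0$, the theorem contains the affine form of Farkas' lemma for a nonempty $Q$. The proof above shows that, apart from this duality, only the observation on rays in Lemma 1 is needed.

The argument also applies when each $S_i$ is a finite union of split sets. One lets $j$ range over all ways of choosing one side of each split in the union. A ray that starts outside the union eventually stays outside it, and every $r\in R$ satisfies $A^i_jr\ge0$ for some choice $j$. The proofs of Lemma 1 and Theorem 1 are otherwise unchanged.

## References

[1] K. Andersen, Q. Louveaux, and R. Weismantel. An analysis of mixed integer linear sets based on lattice point free convex sets. *Math. Oper. Res.*, 35:233–256, 2010.

[2] G. Averkov. On finite generation and infinite convergence of generalized closures from the theory of cutting planes. arXiv:1106.1526, 2011.

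[3] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Appl. Math.*, 89:3–44, 1998.

[4] C. E. Blair and R. G. Jeroslow. A converse for disjunctive constraints. *J. Optim. Theory Appl.*, 25:195–206, 1978.

[5] M. Bodur, S. Dash, and O. Günlük. Cutting planes from extended LP formulations. *Math. Program.*, 161:159–192, 2017.

[6] M. Bodur, S. Dash, O. Günlük, and J. Luedtke. Strengthened Benders cuts for stochastic integer programs with continuous recourse. *INFORMS J. Comput.*, 29(1):77–91, 2017. Numbering refers to the manuscript of February 9, 2017.

[7] P. Bonami. On optimizing over lift-and-project closures. *Math. Program. Comput.*, 4:151–179, 2012.

[8] W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Math. Program.*, 47:155–174, 1990.

[9] M. Conforti, G. Cornuéjols, and G. Zambelli. *Integer Programming.* Springer, 2014.

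[10] K. Fang, I. Sin, and G. Byeon. Disjunctive Benders decomposition. arXiv:2506.03561, 2025.

[11] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.
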